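\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\PP}{\mathcal{P}}

\title{On the Number of Colours in the Hypergraph Approach to Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the hypergraph approach to multistage group testing, one performs $N$ non-adaptive tests on $t$ elements and then colours the elements so that the defects do not all get the same colour. We study the least redundancy $N-\log_2t$ that is possible with $k$ colours. For two defects and $\log^2N\ll k\le N^{2/3}/\log N$, we show that it lies between $\frac12-o(1)$ and $1+o(1)$ times $(N/k)\log_2e$. The original scheme has redundancy of order $N\log\log k/\log k$. For fractional colourings and $\log^2N\ll k\ll N/\log N$, we find the exact asymptotics $(N/2k)\log_2e$. If the number of defects is unbounded, the condition $k\gg\log^2N$ can be replaced by $k\to\infty$. The code that is optimal for fractional colourings consists of solutions of one subset-sum equation. As $k\to\infty$, it also gives families of at least $\frac1{2k}(2-(1+o(1))/k)^N$ subsets of an $N$-set with no sunflower of $k+1$ petals. This removes a factor $\log\log k$ from the best construction known to us.
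\end{abstract}

\section{Introduction}

In group testing, an unknown set of at most $s$ defective elements of $[t]=\{1,\ldots,t\}$ has to be found by testing pools. A test is positive exactly when its pool contains a defect. A \textit{multistage} algorithm performs its tests in batches, and each batch may depend on the earlier outcomes.

D'yachkov, Vorobyev, Polyanskii and Shchukin \cite{DVPS} built multistage algorithms around the following step. The first stage consists of $N$ tests. The sets consistent with its outcome form a hypergraph, which is coloured in $k$ colours. The second stage tests every colour class and thereby splits the defects into different groups.

They observed that a fixed number of colours keeps their construction away from the information bound, so they let this number grow. We ask how the number of colours can be traded against the \textit{redundancy} $N-\log_2t$ of the first stage, over all codes and all colourings.

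\subsection{Previous results}

The first stage in \cite{DVPS} is a concatenation of constant-weight layers, and an element is coloured by its symbol in one layer. With relative weight $1/2$ and $k\to\infty$ colours, the redundancy is
$$
N\,\frac{\log_2\log_2k}{2\log_2k}\,(1+o(1)).
$$
A more economical colouring of the same code (see Section~\ref{Hyp}) gives $N\frac{\log_2k}{4k}(1+o(1))$. Vorobyev later attained the information bound on the total number of tests for $s=2$ in two stages \cite{V19} and for $s=3$ in five stages \cite{V20}. We are not aware of an earlier study of the trade-off itself.

For $s=2$, a clique in the outcome graph is a set of codewords whose complements form a \textit{sunflower}, that is, have equal pairwise intersections. Let $F(N,k)$ be the largest size of a family of subsets of $[N]$ with no sunflower of $k$ members \cite{ES}. The best lower bound for large $k$ known to us is due to Deuber, Erd\H{o}s, Gunderson, Kostochka and Meyer \cite{DEGKM}. For suitable large $N$ it reads
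\begin{equation}\label{old}
F(N,k)\ge 2^{N\left(1-\frac{\log\log k}{2k}-O(1/k)\right)}.
\end{equation}
In the other direction, Buci\'c, He and Lee \cite{BHL} recently proved that $F(N,k)$ is exponentially smaller than $2^N$ for each fixed $k$; see also \cite{QA}. So a bounded number of colours always costs a constant fraction of the tests. The sunflower lemma of \cite{ALWZ,BCW} implies that the redundancy is at least $cN/(k\log N)-O(\log N)$ for $k\le N$.

We also use two ideas from the study of depth-three circuits. One is the bound of H{\aa}stad, Jukna and Pudl\'ak \cite{HJP} on families without $k$-limits. The other is due to Lecomte and Ramakrishnan \cite{LR}, who certify the weight of a word by checking that the shifted weights of its blocks are pairwise different.

\subsection{Summary of the results}

Section~\ref{Pre} contains the definitions, and Section~\ref{Hyp} describes how the tests of the first stage can serve as colours. In Section~\ref{Frac} we construct a code from a subset-sum equation. It has fractional $k$-colourings and redundancy
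\begin{equation}\label{sharp}
\frac{\log_2e}{2}\cdot\frac Nk\,(1+o(1))
\end{equation}
when $k\to\infty$ and $k=o(N/\log N)$. In Section~\ref{Ord} we adapt the idea of \cite{LR} to obtain ordinary $k$-colourings with twice this redundancy, when $k\to\infty$ and $k\le N^{2/3}/\log N$. Both codes work for any number of defects.

In Section~\ref{Low} we prove that no code does better than \eqref{sharp} for $k=o(N/\log N)$, provided that $k/\log^2N\to\infty$ or $s/\log N\to\infty$. Section~\ref{Cons} draws the consequences. The two stages of the colouring step need exactly $\log_2t+\Theta(\sqrt{\log t})$ tests if every colour is tested separately, and the factor $\log\log k$ can be removed from \eqref{old}. Section~\ref{Fin} gives numerical values.

All results concern the colouring step. They do not change the leading terms of the total numbers of tests in \cite{DVPS}.

\section{Preliminaries}\label{Pre}

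A \textit{code} $X$ of length $N$ and size $t$ assigns to each element of $[t]$ its \textit{codeword} $x\subseteq[N]$, the set of tests that contain the element. The \textit{outcome} $r\subseteq[N]$ is the union of the codewords of the defects.

For $2\le s\le\infty$, let $H_s(r)$ be the following hypergraph. Its vertices are the elements whose codewords are contained in $r$. Its edges are the sets of at least $2$ and at most $s$ vertices whose codewords have union $r$. A set of vertices is \textit{independent} if it contains no edge.

A \textit{$k$-colouring} is a partition of the vertices into at most $k$ independent sets. For $s=2$ this is the good colouring of \cite{DVPS}. For $s>2$ it is the weaker property used in Section~V of that paper: two or more defects never lie in a single class.

A \textit{fractional $k$-colouring} gives non-negative weights of total at most $k$ to independent sets, so that the sets through each vertex have total weight at least $1$. It provides a random pool that contains no edge and contains each vertex with probability at least $1/k$.

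Let $t_s(N,k)$ be the largest size of a code of length $N$ for which every $H_s(r)$ has a $k$-colouring. Define $t^*_s(N,k)$ in the same way for fractional $k$-colourings. Both are non-increasing in $s$, and $t_s(N,k)\le t_s^*(N,k)$.

We use two standard facts about independent uniform bits $\xi_i$. Hoeffding's inequality states that, for $v>0$,
$$
\Pr\Big\{\sum_i a_i\big(\xi_i-\tfrac12\big)>v\Big\}\le\exp\Big(-2v^2\Big/\sum_i a_i^2\Big).
$$
Harris's inequality states that the probability of an intersection of decreasing events is at least the product of their probabilities.

\section{Colouring by tests}\label{Hyp}

For a positive test $i\in r$, the vertices that do not take part in test $i$ form an independent set. We use only colour classes of this kind. Call non-negative numbers $\lambda_i$, $i\in r$, a \textit{cover} of $r$ if
$$
\sum_{i\in r\setminus x}\lambda_i\ge1\quad\text{for every codeword }x\subseteq r.
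$$

\begin{lemma}\label{cover}
Let the codewords be distinct, with none contained in another, and let $k\ge1$. Suppose that every $r$ which properly contains a codeword has a cover of total weight at most $k$. Then every $H_\infty(r)$ has a fractional $k$-colouring. If the covers take only the values $0$ and $1$, then every $H_\infty(r)$ has a $k$-colouring.
\end{lemma}

\begin{IEEEproof}
If $r$ does not properly contain a codeword, then $H_\infty(r)$ has at most one vertex. Otherwise, give weight $\lambda_i$ to the independent set of vertices that miss test $i$. For a cover with values $0$ and $1$, colour $x$ by the least $i\in r\setminus x$ with $\lambda_i=1$.
\end{IEEEproof}

For example, in the code of \cite{DVPS} every layer has length $N'$ and weight $N'/2$. If $r$ properly contains a codeword, then some layer has $N'/2+1$ positive tests, and these form a cover. Fixing the weight costs about $\frac12\log_2N'$ tests in each layer. The next two codes avoid this logarithm.

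\section{Optimal fractional colouring}\label{Frac}

Fix a real number $m\ge2$. Define integers $a_j$ and their partial sums $S_j=a_1+\cdots+a_j$ by $S_0=0$ and
$$
a_j=\left\lfloor\frac{S_{j-1}}{m-1}\right\rfloor+1,\qquad j\in[N].
$$
For $m=3$ the sequence begins $1,1,2,3,4,6,9,14$. In general it is non-decreasing, $a_1=1$, and
\begin{equation}\label{tail}
S_j\le m\,a_j.
\end{equation}
The definition also gives $S_j+m-1\le\frac m{m-1}(S_{j-1}+m-1)$. Hence
\begin{equation}\label{range}
S_N+1\le(m-1)(1-1/m)^{-N}.
\end{equation}
Write $a(x)=\sum_{i\in x}a_i$ for $x\subseteq[N]$.

\textbf{First stage:}
Let $\B$ be a family of subsets of $[N]$, to be specified below. The code is
$$
X=\{x\in\B:\ a(x)=T\},
$$
where $T$ is the most frequent value of $a$ on $\B$. No codeword contains another, because the $a_i$ are positive. Since $0\le a(x)\le S_N$, the bound \eqref{range} gives
\begin{equation}\label{pigeon}
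|X|\ge\frac{|\B|}{m}\,(1-1/m)^N.
\end{equation}

\textbf{Second stage:}
Let the outcome $r$ properly contain a codeword. Put $\Delta=a(r)-T\ge1$, and let $j$ be the largest index with $a_j\le\Delta$. Every codeword $x\subseteq r$ satisfies $a(r\setminus x)=\Delta$, and therefore $r\setminus x\subseteq[j]$. So the numbers
$$
\lambda_i=a_i/\Delta\ \text{ for }i\in r\cap[j],\qquad\lambda_i=0\ \text{ otherwise,}
$$
form a cover. For any codeword $x\subseteq r$, its total weight equals
\begin{equation}\label{total}
\frac{a(r\cap[j])}{\Delta}=1+\frac{a(x\cap[j])}{\Delta}.
\end{equation}

By \eqref{tail}, the left side of \eqref{total} is at most $S_j/a_j\le m$. So we may take $m=k$ and let $\B$ consist of all subsets of $[N]$.

We can almost double $m$, because a typical codeword contains only half of the tests. Let $k\ge8$, and put
\begin{equation}\label{mdef}
u=\sqrt{2k\ln k},\qquad m=2(k-1-u),
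\end{equation}
so that $2\le m\le2k$. Take
$$
\B=\{x:\ a(x\cap[j])\le(k-1)a_j\text{ for all }j\in[N]\}.
$$
Then the right side of \eqref{total} is at most $k$, since $a_j\le\Delta$.

It remains to estimate $|\B|$. For a uniformly random $x$, the sum $a(x\cap[j])$ has mean $S_j/2\le(k-1-u)a_j$. Also, $\sum_{i\le j}a_i^2\le a_jS_j\le ma_j^2$. By Hoeffding's inequality, the $j$-th condition fails with probability at most $e^{-2u^2/m}\le k^{-2}$. All the conditions are decreasing events, so Harris's inequality gives
$$
|\B|\ge2^N(1-k^{-2})^N.
$$
Lemma~\ref{cover} and \eqref{pigeon} now yield the following bounds.

\begin{theorem}\label{thmfrac}
For all $N\ge1$ and $k\ge2$,
$$
t^*_\infty(N,k)\ge\frac1k\Big(2-\frac2k\Big)^N.
$$
For $k\ge8$ and $m$ given by \eqref{mdef},
$$
t^*_\infty(N,k)\ge\frac{2^N}{2k}\Big(1-\frac1m\Big)^N\Big(1-\frac1{k^2}\Big)^N.
$$
Both bounds are attained by codes with distinct codewords.
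\end{theorem}

Equal subset sums were combined with sunflowers by Erd\H{o}s and S\'ark\"ozy \cite{ESa}, who used a sunflower to produce disjoint sets with the same sum. Here the growth of the $a_i$ limits the number of such sets.

\section{Ordinary colouring}\label{Ord}

The covers of the previous section are not integral. For ordinary colourings we return to layers and, following \cite{LR}, prescribe their shifted weights only up to a permutation.

Let $k\ge16$ be an integer, and put
\begin{equation}\label{ndef}
u=\sqrt{k\ln k},\quad n=\lfloor k-2u\rfloor,\quad M=\lceil N/n\rceil.
\end{equation}
Split $[N]$ into $M$ non-empty layers of lengths $n_j\le n$. Let $w_j(x)$ be the number of elements of $x$ in layer $j$. Let $\B$ consist of the sets $x$ with $|w_j(x)-n_j/2|\le u$ for all $j$. By Hoeffding's inequality and the independence of the layers,
$$
|\B|\ge2^N(1-2k^{-2})^M.
$$

\textbf{First stage:}
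Given integers $b_1,\ldots,b_M$, let $X$ consist of the sets $x\in\B$ for which
$$
w_1(x)+b_1,\ \ldots,\ w_M(x)+b_M
$$
is a permutation of $[M]$. All codewords have the same weight, so none contains another.

Choose the $b_j$ independently and uniformly among the integers of $[1-n_j/2-u,\ M-n_j/2+u]$. Each of these intervals has at most $M+2u$ integers. For every $x\in\B$, exactly $M!$ of the choices put $x$ into $X$. Hence some choice gives
$$
|X|\ge|\B|\,\frac{M!}{(M+2u)^M}\ge|\B|\,e^{-M-2u}.
$$

\textbf{Second stage:}
Let $r$ properly contain a codeword. We find a set $\tau\subseteq r$ of at most $k$ tests that is contained in no codeword $x\subseteq r$. Its indicator is then a cover.

If $w_j(r)>n/2+u$ for some $j$, take any $\lfloor n/2+u\rfloor+1\le k$ elements of $r$ in layer $j$. No member of $\B$ contains them all.

Otherwise, consider the positive integers $v_j=w_j(r)+b_j$. Their sum exceeds $1+\cdots+M$. So one of them exceeds $M$, or two of them are equal. Let $\tau$ be the part of $r$ in this layer or in these two layers. Then $|\tau|\le n+2u\le k$. A set $x$ with $\tau\subseteq x\subseteq r$ has the same weights as $r$ in the chosen layers, so it is not a codeword.

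By Lemma~\ref{cover}, we obtain the following bound.

\begin{theorem}\label{thmord}
For all $N\ge1$ and all integers $k\ge16$, with $u$ and $M$ given by \eqref{ndef},
$$
t_\infty(N,k)\ge2^N(1-2k^{-2})^M\,e^{-M-2u}.
$$
\end{theorem}

\section{Lower bound on the number of tests}\label{Low}

We now consider arbitrary codes and colourings. For $s=2$, an independent set need not avoid a common test. We show that a large one nearly does, using the method of spread approximations \cite{KZ}. For $s=\infty$ this step is not needed, and the induction below is essentially that of \cite{HJP}.

For a family $\G$, let $\G[U]$ denote the members that contain $U$. A non-empty family is \textit{$L$-spread} if $|\G[U]|\le L^{-|U|}|\G|$ for all $U$.

We use the spread lemma of Alweiss, Lovett, Wu and Zhang \cite{ALWZ} in Tao's form, as stated in \cite[Theorem~4]{KZ}. Let $\G$ be an $L$-spread family of subsets of $[N]$, and let $R$ contain each point independently with probability $h\delta$. Then $R$ contains a member of $\G$ with probability at least $1-N(5/\log_2(L\delta))^h$.

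We fix
\begin{equation}\label{Ldef}
h=\lceil\log_2N\rceil+4,\qquad\delta=\frac1{2h},\qquad L=2^{11}h.
\end{equation}
Thus a uniformly random subset of $[N]$ contains a member of any given $L$-spread family with probability at least $15/16$.

\begin{lemma}\label{ekr}
Let $\kappa\ge L$ and $d\ge1$. Let $\I$ be a family of pairwise intersecting $d$-subsets of $[N]$ such that $|\I[U]|\le\kappa^{d-|U|}$ for all non-empty $U$. Then
$$
|\I|\le\kappa^{d-1}+L^2\kappa^{d-2}.
$$
\end{lemma}

\begin{IEEEproof}
Consider a subfamily $\G\subseteq\I$ with $|\G|>L^2\kappa^{d-2}$. Let $U$ be an inclusion-maximal set with $|\G[U]|\ge L^{-|U|}|\G|$. By maximality, the family
$$
\G'=\{P\setminus U:\ P\in\G[U]\}
$$
is $L$-spread. Moreover $|U|\le1$, since otherwise
$$
|\G|\le L^{|U|}\kappa^{d-|U|}\le L^2\kappa^{d-2}.
$$

Suppose that the lemma fails. Apply this observation to $\G_1=\I$, obtaining $U_1$ and $\G_1'$. Let $\G_2$ consist of the members of $\I$ that are disjoint from $U_1$. At most $\kappa^{d-1}$ members are lost, so the observation also applies to $\G_2$. It gives $U_2$ and $\G_2'$, with $U_2\cap U_1=\varnothing$.

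Let $R\subseteq[N]$ be uniformly random. With probability at least $1/4$, we have $U_1\subseteq R$ and $U_2\cap R=\varnothing$. With probability at least $7/8$, the set $R$ contains a member of $\G_1'$ and its complement contains a member of $\G_2'$. So for some $R$ all of this holds. Then both $R$ and its complement contain members of $\I$, a contradiction.
\end{IEEEproof}

Let $s<\infty$, and let $X$ be a code for which every $H_s(r)$ has a fractional $k$-colouring. The copies of a repeated codeword $x$ are pairwise adjacent in $H_s(x)$, so there are at most $k$ of them. At the cost of a factor $k$ in the size, we assume that the codewords are distinct.

\begin{lemma}\label{link}
Let $\kappa=k+L^2$ or $\kappa=kN^{1/s}$. For every $d\ge0$, every set $r$ contains at most $\kappa^d$ codewords of weight $|r|-d$.
\end{lemma}

\begin{IEEEproof}
We use induction on $d$. The case $d=0$ is clear. For $d\ge1$, let
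$$
\PP=\{r\setminus x:\ x\in X,\ x\subseteq r,\ |x|=|r|-d\}.
$$
The members of $\PP[U]$ correspond to codewords contained in $r\setminus U$. So the induction hypothesis gives $|\PP[U]|\le\kappa^{d-|U|}$ for all non-empty $U$.

Let $\I$ be a largest subfamily of $\PP$ that corresponds to an independent set. Summing the fractional colouring over $\PP$ gives $|\PP|\le k|\I|$. By independence, any $s$ members of $\I$, not necessarily distinct, have a common point.

First let $\kappa=k+L^2$. The members of $\I$ intersect pairwise, so Lemma~\ref{ekr} gives
$$
|\PP|\le(\kappa-L^2)(\kappa+L^2)\kappa^{d-2}\le\kappa^d.
$$

Now let $\kappa=kN^{1/s}$. Counting the ordered $s$-tuples of members of $\I$ by a common point gives $|\I|^s\le N\kappa^{(d-1)s}$. Hence $|\PP|\le kN^{1/s}\kappa^{d-1}=\kappa^d$.
\end{IEEEproof}

We pass from these local bounds to the size of the code by averaging, in the spirit of \cite{ES,DEGKM}. By Lemma~\ref{link}, every $r$ satisfies
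\begin{equation}\label{local}
\sum_{x\in X,\ x\subseteq r}\kappa^{-|r\setminus x|}\le N+1.
\end{equation}
Let $r$ contain each test independently with probability $p=(2-1/\kappa)^{-1}$, so that $1-p+p/\kappa=p$. The expected contribution of a codeword $x$ to \eqref{local} is
$$
p^{|x|}(1-p+p/\kappa)^{N-|x|}=p^N.
$$
Therefore $|X|\le(N+1)p^{-N}$. Restoring the factor $k$, and letting $s\to\infty$ for the unbounded case, we arrive at the following bound.

\begin{theorem}\label{thmlow}
For all $N\ge1$, $k\ge1$ and $2\le s\le\infty$,
$$
t_s(N,k)\le t_s^*(N,k)\le k(N+1)\Big(2-\frac1\kappa\Big)^N,
$$
where $\kappa=\min\{k+L^2,\ kN^{1/s}\}$ and $L=O(\log N)$ is given by \eqref{Ldef}. For $s=\infty$ we have $\kappa=k$.
\end{theorem}

\section{Asymptotic consequences}\label{Cons}

\begin{corollary}\label{main}
Let $k\to\infty$ with $k=o(N/\log N)$. Assume that $k/\log^2N\to\infty$ or $s/\log N\to\infty$. Then
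$$
N-\log_2t_s^*(N,k)=\frac{\log_2e}{2}\cdot\frac Nk\,(1+o(1)).
$$
If also $k\le N^{2/3}/\log N$, then
$$
\frac12-o(1)\le\frac{N-\log_2t_s(N,k)}{(N/k)\log_2e}\le1+o(1).
$$
\end{corollary}

\begin{IEEEproof}
Under either assumption, $\kappa=k(1+o(1))$ in Theorem~\ref{thmlow}. Since $(2-1/\kappa)^N\le2^Ne^{-N/2\kappa}$ and $\log(k(N+1))=o(N/k)$, both lower bounds on the redundancy follow. For the upper bounds, note that $m=2k(1+o(1))$ in Theorem~\ref{thmfrac}. In Theorem~\ref{thmord} we have $M=(1+o(1))N/k$, and $u=o(N/k)$ when $k\le N^{2/3}/\log N$.
\end{IEEEproof}

The colouring step of \cite{DVPS} spends one test on each colour, so it uses $N+k$ tests in all. For the code and the colouring of that paper, the excess over $\log_2t$ is at least of order $\log t\cdot\log\log\log t/\log\log t$. Let $Q_s(t)$ be the minimum of $N+k$ subject to $t_s(N,k)\ge t$.

\begin{corollary}
Uniformly in $2\le s\le\infty$, as $t\to\infty$,
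$$
\sqrt2-o(1)\le\frac{Q_s(t)-\log_2t}{\sqrt{\log_2e\cdot\log_2t}}\le2+o(1).
$$
\end{corollary}

\begin{IEEEproof}
Put $\ell=\log_2t$ and $c=\log_2e$. Take $k=\lceil\sqrt{c\ell}\,\rceil$. By Theorem~\ref{thmord}, a length $N=\ell+(1+o(1))\sqrt{c\ell}$ suffices. This proves the upper bound.

In particular, an optimal pair has $N+k\le2\ell$ for large $t$. Theorem~\ref{thmlow}, with $\kappa$ replaced by $k+L^2$, gives
$$
N\ge\ell+\frac{cN}{2(k+L^2)}-O(\log\ell).
$$
Hence $N\ge\ell-O(\log\ell)$. Adding $k$ and applying the inequality of the means, we get $N+k\ge\ell+\sqrt{2cN}-O(\log^2\ell)$.
\end{IEEEproof}

\begin{corollary}\label{sun}
For all $N\ge1$ and all integers $k\ge2$, we have $F(N,k+1)\ge\frac1k(2-2/k)^N$. As $k\to\infty$, uniformly in $N$,
$$
F(N,k+1)\ge\frac1{2k}\left(2-\frac1k-O\Big(\frac{\sqrt{\ln k}}{k^{3/2}}\Big)\right)^N.
$$
\end{corollary}

\begin{IEEEproof}
Take the complements of the codewords in Theorem~\ref{thmfrac}. If $k+1$ of them had equal pairwise intersections, the codewords would have equal pairwise unions $r$. They would form a clique of size $k+1$ in $H_2(r)$, which has no fractional $k$-colouring.
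\end{IEEEproof}

The term $1/k$ here is tied to the uniform sunflower problem. Suppose that, for every $d$, a family of $d$-sets with no sunflower of $k+1$ members has size at most $C^d$. Then \eqref{local} holds with $\kappa=C$ for the complements of any such family in $[N]$, and $F(N,k+1)\le(N+1)(2-1/C)^N$. So replacing $1/k$ by $(1-\varepsilon)/k$ in Corollary~\ref{sun} would force $C\ge k/(1-\varepsilon)$ asymptotically, whereas the classical product construction gives $C\ge k$.

Two gaps remain. For ordinary colourings, our bounds differ by a factor of $2$. For a fixed number of defects and $k=o(\log^2N)$, our lower bound does not reach the order $N/k$.

\section{Finite number of colours}\label{Fin}

Table~\ref{tab} lists the number of redundant tests per $1000$ tests of the first stage, for $s=\infty$ and $N\to\infty$, rounded to three digits. The values of $k$ are central binomial coefficients, which suit the colouring of \cite{DVPS}. The column ``recoloured'' uses the code of \cite{DVPS} with layers of length $2k-2$ and the colouring of Section~\ref{Hyp}. In the first row it is still better than the bound of Theorem~\ref{thmord}.

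\begin{table}[ht]
\caption{Redundant tests per $1000$ tests}\label{tab}
\begin{center}
\begin{tabular}{|c||c|c|c||c||c|}
\hline
 & \multicolumn{3}{c||}{ordinary} & fractional & lower bound\\
$k$ & \cite{DVPS} & recoloured & Th.~\ref{thmord} & Th.~\ref{thmfrac} & Th.~\ref{thmlow}\\
\hline
70 & 234 & 28.1 & 41.2 & 16.6 & 10.3\\
252 & 202 & 9.59 & 8.15 & 3.67 & 2.87\\
924 & 179 & 3.12 & 1.89 & 0.892 & 0.781\\
3432 & 161 & 0.976 & 0.466 & 0.226 & 0.210\\
\hline
\end{tabular}
\end{center}
\end{table}

\end{document}
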